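\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Od}{O}
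\DeclareMathOperator{\BDG}{BDG}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{\bf Universal Landscape Limits for Node-wise Nonconvex Relaxations in Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the semidefinite relaxation of $\Od(d)$-synchronization is tight, its rank-$p$ Burer--Monteiro factorization has a benign landscape if the condition number $\kappa$ of the dual certificate is below a threshold of order $p/d$. We ask whether another parametrization can do better. We consider all \emph{lifts} in which every node carries a point of a closed $q$-dimensional manifold, and one smooth, data-independent map sends this manifold into a Stiefel manifold of arbitrary rank.

We prove that one explicit instance, with $\kappa=q+1$, gives every such lift a second-order critical point that is uncorrelated with the solution. For $\mathbb{Z}_2$-synchronization this matches the known guarantee for Burer--Monteiro, and we show that no other lift matches it, up to isometries and coverings. For every $d$, we prove that the same failure occurs at some $\kappa\le C(1+v/d^2)$, where $v$ is a Vapnik--Chervonenkis dimension of the lift and $C$ is absolute. Hence Burer--Monteiro is optimal up to an absolute constant among lifts of the same rank. It is also optimal, up to a factor logarithmic in the degree, among polynomial lifts in the same number of variables. If the lift is an embedding, the bad points can be taken to be local minimizers enclosed by an energy barrier (for any $\kappa>q+1$ in the first result).
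\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization, one estimates $n$ matrices in $\Od(d)$ from noisy measurements $A_{ij}$ of their pairwise ratios. The measurements are the blocks of a symmetric matrix $A\in\RR^{nd\times nd}$. The case $d=1$ is $\mathbb{Z}_2$-synchronization, which contains Max-Cut.

\paragraph{Least squares and semidefinite relaxation:}
The least squares estimator maximizes $\lag A,ZZ^\top\rag$ over $Z\in\Od(d)^n\subset\RR^{nd\times d}$. Its semidefinite relaxation (SDR) is
\begin{equation}\label{eq:sdr}
\min\ -\lag A,X\rag\quad\text{s.t.}\quad X\succeq0,\quad X_{ii}=I_d .
\end{equation}
Let $\BDG$ denote the symmetrized block-diagonal part of a matrix. We call $A$ a \emph{certified instance} if $n\ge2$ and, for some $Z\in\Od(d)^n$, the matrix $L:=\BDG(AZZ^\top)-A$ satisfies
\begin{equation}\label{eq:cert}
L\succeq0,\qquad LZ=0,\qquad \lambda_{d+1}(L)>0,
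\end{equation}
where $\lambda_{d+1}$ is the $(d+1)$-th smallest eigenvalue. Then $ZZ^\top$ is the unique solution of \eqref{eq:sdr}. The \emph{condition number} of the instance is $\kappa:=\lambda_{\max}(L)/\lambda_{d+1}(L)$. Any $L$ satisfying \eqref{eq:cert} is the certificate of the instance $A=-L$.

\paragraph{Burer--Monteiro factorization:}
Burer and Monteiro \cite{BM03} substitute $X=SS^\top$, where the blocks of $S$ lie in
\[
\St(p,d):=\{S_i\in\RR^{d\times p}:S_iS_i^\top=I_d\}.
\]
The landscape is \emph{benign} if every second-order critical point solves \eqref{eq:sdr}. For $d=1$, this holds for almost every cost once $p$ is about $\sqrt{2n}$, and for every cost once $p>n/2$ \cite{BVB20}. Both ranks are essentially necessary \cite{WW20,OSV22}.

\paragraph{Landscape and condition number:}
For certified instances the rank need not grow with $n$. Ling \cite{L25} proved that the landscape is benign if
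\begin{equation}\label{eq:ling}
\kappa<\frac{p+d-2}{2d}.
\end{equation}
For $d=1$, Rakoto Endor and Waldspurger \cite{EW24} obtained the sharp condition
\begin{equation}\label{eq:ew}
\kappa<p,
\end{equation}
and McRae \cite{M25} extended it to normalized and complex certificates. For $d\ge2$, Ling \cite{L26} improved \eqref{eq:ling}, constructed spurious ``twisted states'' at $\kappa=2p/(d+1)$, and conjectured that this value is the threshold. Thus the factorization needs on the order of $d^2\kappa$ variables per node, and its memory advantage is lost on ill-conditioned instances.

\paragraph{Other parametrizations:}
These results all concern one formulation. One could instead give node $i$ a latent state $x_i$ in some manifold and set $S_i=\psi(x_i)$ for a nonlinear map $\psi$. Examples are oscillators with higher harmonics, products of spheres, tensor powers, and normalized smooth neural decoders. The rank of $X$ may then be far larger than the number of variables per node. The known counterexamples do not apply, because twisted states need not lie in the image of $\psi$. This raises the question:
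\begin{center}
\emph{Is the growth with $\kappa$ a defect of Burer--Monteiro, or must every such relaxation pay it?}
\end{center}
Levin, Kileel and Boumal \cite{LKB25}, from whom we take the word ``lift'', study when a parametrization preserves stationarity or local minimality for all cost functions. We are not aware of an earlier condition-number bound that holds across parametrizations.

We show that every smooth node-wise lift of a closed manifold pays this price. For $d=1$ we find the exact optimum over all such lifts and show that Burer--Monteiro is essentially the only optimizer. For general $d$ we find the optimum up to an absolute constant, when the size of a lift is measured by its rank or its VC dimension.

\section{Main results}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_{\cE}$ for the orthogonal projection onto a subspace $\cE$. For $d\times d$ matrices, $\tr:=d^{-1}\Tr$.

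\begin{definition}
A \emph{lift} of dimension $q$ and rank $p$ is a smooth map $\psi:\cM\to\St(p,d)$, where $\cM$ is a nonempty compact $q$-dimensional manifold without boundary. For $x\in\cM^n$, let $\Psi(x)\in\RR^{nd\times p}$ have blocks $\psi(x_i)$. The lifted problem is
\begin{equation}\label{eq:lift}
\min_{x\in\cM^n}\ -\lag A,\Psi(x)\Psi(x)^\top\rag .
\end{equation}
The \emph{threshold} $\alpha(\psi)$ is the supremum of all $\alpha\ge1$ with the following property: for every certified instance with $\kappa<\alpha$, every second-order critical point of \eqref{eq:lift} satisfies $\Psi(x)\Psi(x)^\top=ZZ^\top$.
\end{definition}

Burer--Monteiro is the identity map of $\St(p,d)$. For a symmetric matrix $M$ we put
\[
f_M(x):=\lag M,\Psi(x)\Psi(x)^\top\rag .
\]
Adding a block-diagonal matrix to $M$ changes $f_M$ by a constant. In particular, \eqref{eq:lift} has the same landscape as $f_L$.

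We call $x$ \emph{blind} if $Z^\top\Psi(x)=0$. A blind point has no correlation with the solution, so it does not solve \eqref{eq:sdr}.

A \emph{trap} of a function $f$ is a nonempty compact set $\cC$ that is the set of minimizers of $f$ over some compact neighborhood of $\cC$. The trap is blind if all its points are. The points of a trap are local minimizers, and $f$ is strictly larger on the boundary of every small neighborhood of $\cC$. Consequently, continuous descent paths that start near $\cC$ stay near it, and every continuous function uniformly close to $f$ has a local minimizer near $\cC$. So a small perturbation of the data does not remove the obstruction.

\begin{theorem}[\bf Dimension bound]\label{thm:dim}
Let $\psi$ be a lift of dimension $q$, with arbitrary $p$ and $d$.
\begin{enumerate}
\item[(a)] Split $2q+2$ nodes into pairs. Let $z\in\{\pm1\}^{2q+2}$ take opposite signs within each pair, and let $M$ be the permutation matrix that swaps the two nodes of each pair. Then
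\[
A_q:=(zz^\top+qM)\otimes I_d
\]
is a certified instance with $\kappa=q+1$, on which \eqref{eq:lift} has a blind second-order critical point. In particular,
\[
\alpha(\psi)\le q+1 .
\]
\item[(b)] If $\psi$ is an embedding and $\kappa_0>q+1$, then some certified instance with $\kappa\le\kappa_0$ has a blind trap.
\item[(c)] Let $d=1$ and $q\ge1$. Then $\alpha(\psi)=q+1$ if and only if $\psi$ is a local diffeomorphism onto the unit sphere of a $(q+1)$-dimensional linear subspace.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:dim} settles the case $d=1$, but it does not see the factor $d^2$ in the cost of Burer--Monteiro. To capture this factor we use a second measure of size.

\begin{definition}
The \emph{VC dimension} $v(\psi)$ is the largest $r$ for which there are $U_1,\dots,U_r\in\RR^{d\times p}$ such that every subset of $\{1,\dots,r\}$ equals $\{a:\lag U_a,\psi(x)\rag>0\}$ for some $x\in\cM$.
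\end{definition}

\begin{theorem}[\bf Capacity bound]\label{thm:vc}
There is an absolute constant $C$ with the following property. For every $d$ and every lift $\psi$, some certified instance with
\[
\kappa\le C\Big(1+\frac{v(\psi)}{d^2}\Big)
\]
has a blind second-order critical point. If $\psi$ is an embedding, this instance has a blind trap. Its number of nodes depends only on $d$ and $v(\psi)$.
\end{theorem}

\subsection{Optimality of the Burer--Monteiro factorization}

We say that $\psi$ is \emph{polynomial of degree $\ell$ in $s$ variables} if $\cM$ is a submanifold of $\RR^s$ and $\psi$ is the restriction of a polynomial map of degree at most $\ell$, where $\ell\ge1$. The rank of such a lift is unrestricted.

\begin{corollary}[\bf The cost of a condition number]\label{cor:cost}
Let $\kappa_0\ge2C$. Every lift with $\alpha(\psi)\ge\kappa_0$ has rank
\[
p\ge\frac{d\kappa_0}{2C}.
\]
If the lift is also polynomial of degree $\ell$ in $s$ variables, then
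\[
s\ge\frac{d^2\kappa_0}{4C\log_2(8e\ell)} .
\]
Conversely, Burer--Monteiro has threshold at least $\kappa_0$ with $p=\lceil2d\kappa_0\rceil$, $s=pd$ and $\ell=1$.
\end{corollary}

The guiding question of \cite{L26} is whether tightness of the SDR implies a benign landscape. For $d=1$ we can say exactly how large a lift must be for this to hold on all certified instances of a given size.

\begin{corollary}[\bf No bound on the condition number]\label{cor:size}
Let $d=1$ and $n\ge2$. The smallest dimension of a lift that is benign on every certified instance with $n$ nodes is $\lfloor n/2\rfloor$.
\end{corollary}

For lifts with a transitive symmetry, we obtain the constant that appears in Ling's conjecture.

\begin{proposition}[\bf Homogeneous lifts]\label{prop:hom}
Let $R\in\St(p,d)$, and let $\cM=R\,\cG$ be its orbit under a compact subgroup $\cG\subset\Od(p)$. Suppose $gR\in\cM$ for all $g\in\Od(d)$. If $\psi$ is the inclusion map and $q=\dim\cM$, then
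\[
\alpha(\psi)\le1+\frac{2q}{d(d+1)} .
\]
For every $\kappa_0$ above this bound, some certified instance with $\kappa\le\kappa_0$ has a blind trap.
\end{proposition}

For $\cM=\St(p,d)$ we have $q=pd-d(d+1)/2$, and the bound equals $2p/(d+1)$. Table~\ref{tab} compares our bounds with the known guarantees.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Upper bounds for all lifts in a class, and known guarantees for Burer--Monteiro}\label{tab}
\begin{tabular}{l|l|l}
\hline
Class of lifts & Every lift (this work) & Burer--Monteiro\\ \hline
$d=1$, dimension $q$ & $\alpha\le q+1$ & $\alpha=q+1$ \cite{EW24}\\
$d\ge2$, rank $p$ & $\alpha\le2Cp/d$ & $\alpha\ge p/(2d)$ \cite{L25}\\
$d\ge2$, degree $\ell$, $s$ variables & $\alpha\le C\big(1+2s\log_2(8e\ell)/d^2\big)$ & $\alpha\ge s/(2d^2)$ \cite{L25}\\ \hline
\end{tabular}
\end{table}

\subsection{Tightness of the bounds and future work}

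Theorem~\ref{thm:dim} is exact for $d=1$. Theorem~\ref{thm:vc} is sharp only up to $C$. The proof gives $C=10^7$, and we have not optimized this value. We do not address Ling's conjecture, which concerns the exact constant for one particular lift.

For $d\ge2$, we do not know whether $v(\psi)$ can be replaced by $q$ in Theorem~\ref{thm:vc}. A lift that beats Burer--Monteiro by a large factor in terms of $q$ must have VC dimension much larger than $q$.

Our results concern worst-case instances. They do not cover maps that depend on the data or on the node, or formulations that leave the feasible set of \eqref{eq:sdr}.

\subsection{Applications}

\paragraph{Application 1: oscillators with higher harmonics.}
Take $d=1$ and phases $t_i$ coupled through $\sum_{j=1}^Ja_j\cos j(t_i-t_{i'})$, where $a_j\ge0$ and $\sum_ja_j=1$. This is the lift
\[
\psi(t)=\big(\sqrt{a_j}\cos jt,\ \sqrt{a_j}\sin jt\big)_{j\le J}.
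\]
Put $b_j=j^2a_j/\sum_ll^2a_l$. Over $2J+1$ equispaced phases, the average tangent projection is $\bigoplus_j(b_j/2)I_2$. Proposition~\ref{prop:tangent} below gives
\[
\alpha(\psi)\le\frac{2}{2-\max_jb_j}.
\]
So mixing two or more harmonics strictly lowers the threshold $2$ of the Kuramoto coupling.

\paragraph{Application 2: phase synchronization.}
Consider Hermitian data and lifts into the unit sphere of $\mathbb{C}^p$. The matrix $A_q$ with $d=1$ is also a certified complex instance. Since it is real, its objective is that of the corresponding lift into the unit sphere of $\RR^{2p}$. By Theorem~\ref{thm:dim}(a), every $q$-dimensional complex lift fails at $\kappa=q+1$. The complex Burer--Monteiro factorization has $q=2p-1$ and is benign for $\kappa<2p$ \cite[Theorem 2.2]{M25}. It is therefore exactly optimal for its dimension.

\paragraph{Application 3: trainable decoders.}
Let $S_i=\psi(x_i,\omega)$ with $\psi$ smooth, where the shared parameter $\omega$ lies in a closed manifold of any dimension and is optimized together with $x$. The blind second-order critical points of Theorems~\ref{thm:dim}(a) and~\ref{thm:vc} still exist, with $q=\dim\cM$ and $v=\max_\omega v(\psi(\cdot,\omega))$. We verify this at the end of Section~\ref{ss:vc}.

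\subsection{Roadmap of the proof}

The argument of \cite{EW24,L26} fixes a configuration and looks for the best-conditioned certificate that makes it second-order critical. Here we must also find the configuration, inside a manifold about which we know almost nothing.

\paragraph{Planting a hidden solution.}
Let $\Gamma\subset\Od(d)$ be a finite group containing $-I_d$. Start from $m$ sites and a matrix $L_0\in\RR^{md\times md}$ with $\lambda I\preceq L_0\preceq I$, where $\lambda>0$. We write $\E_g$ and $\E_i$ for averages over $\Gamma$ and over the sites.

Replace site $i$ by the nodes $(i,g)$, $g\in\Gamma$, and set $Z_{(i,g)}=g$. Vectors that do not depend on $g$ form a copy of $\RR^{md}$. This copy is orthogonal to $\range Z$, because $\E_g\,g=0$. Let $L$ act as $L_0$ on this copy, as $0$ on $\range Z$, and as the identity on the orthogonal complement of both. Then $L$ satisfies \eqref{eq:cert} and $\kappa\le1/\lambda$.

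For $x\in\cM^m$, define $\hat x$ by $\hat x_{(i,g)}=x_i$. Every such point is blind. Fix charts around the $x_i$. For coordinate vectors $w_{ig}\in\RR^q$ with $\E_gw_{ig}=0$, put $V_{ig}=\dd\psi(x_i)[w_{ig}]$ and
\begin{equation}\label{eq:Q}
Q_x(w):=\min_{u\in\RR^{d\times p}}\sum_{i=1}^m\E_g\Big\{\big\lag(L_0\Psi(x))_i,\dd^2\psi(x_i)[w_{ig},w_{ig}]\big\rag+|V_{ig}-gu|^2\Big\}.
\end{equation}

\begin{lemma}[\bf Planting]\label{lem:plant}
If $x$ is a local minimizer of $f_{L_0}$ and $Q_x\ge0$, then $\hat x$ is a second-order critical point of $f_L$. If $\cC$ is a trap of $f_{L_0}$ and $Q_x$ is positive definite for all $x\in\cC$, then $\{\hat x:x\in\cC\}$ is a trap of $f_L$.
\end{lemma}

\paragraph{Spreading the tangent spaces.}
Let $\Pi_y$ be the orthogonal projection of $\RR^{d\times p}$ onto $\range\dd\psi(y)$. For $x\in\cM^m$, define
\[
\beta(x):=\max_{|u|=1}\ \E_i\E_g\,|\Pi_{x_i}(gu)|^2 .
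\]

\begin{proposition}\label{prop:tangent}
Let $\lambda>0$. If $\beta(x)\le1-\lambda$, then $\hat x$ is a second-order critical point of the instance planted with $L_0=\lambda I$. If $\psi$ is an embedding and $\beta(x)<1-\lambda$, then some certified instance with $\kappa\le1/\lambda$ has a blind trap.
\end{proposition}

For Theorem~\ref{thm:dim}, we use maxima of height functions to find points whose tangent spaces are well spread. On a round sphere this reproduces known configurations. They are the square state of the $4$-cycle when $q=1$ (see \cite{TSS20}), and in general the axial position of \cite{OSV22}, which is a twisted state in the sense of \cite{EW24,L26}. For Burer--Monteiro itself, spurious points that are strict modulo rotations were constructed in \cite{WW20,SC26}.

\paragraph{Planting inside a ground state.}
Tangent spaces alone do not give the factor $d^2$ for a general lift. We therefore let an auxiliary problem, similar to the Hopfield model \cite{H82}, choose the configuration. Take $\Theta_1,\dots,\Theta_m\in\St(N,d)$, stack them into $\Theta\in\RR^{md\times N}$, and put
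\[
\cT=\range\Theta,\qquad B_0=I-P_{\cT}.
\]
The next lemma says that no minimizer of $f_{B_0}$ has negative curvature toward a planted solution, whatever the lift. Its proof averages over Gaussian test directions, a device used to prove benignness in \cite{MMMO17,MB24,L25,L26}.

\begin{lemma}[\bf Stability of ground states]\label{lem:ground}
Let $\Gamma$ be the group of signed permutation matrices, and let $x$ minimize $f_{B_0}$. Put $G_i[w]=\lag(B_0\Psi(x))_i,\dd^2\psi(x_i)[w,w]\rag$. Then for all $(w_{ig})$ and all $u\in\RR^{d\times p}$,
\[
\sum_i\E_g\big\{G_i[w_{ig}]+|V_{ig}-gu|^2\big\}\ge0 .
\]
\end{lemma}

We cannot take $L_0=B_0$, because $B_0$ is singular. We must open a spectral gap without losing this stability. To do so we choose $\Theta$ so that every subspace of $\cT$ of a suitable dimension $k$ looks Gaussian. A block-diagonal shift then gains about $d/k$ on any such subspace. Moreover, a lift of small VC dimension cannot come close to all of it.

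\begin{lemma}[\bf A Gaussian frame]\label{lem:frame}
Let $v\ge1$ be an integer and $k=d+\lceil100v/d\rceil$. There are $\sigma\in[\frac{d+1}{4k},1]$ and $\Theta$ as above, with $\dim\cT\ge k$, such that every $k$-dimensional subspace $\cE\subset\cT$ has the following two properties.
\begin{enumerate}
\item[(i)] There is a symmetric block-diagonal matrix $H$, with $d\times d$ blocks $H_i$, such that
\[
\|H\|\le1,\qquad H\preceq7(I-P_{\cE}),\qquad \E_i\tr H_i\ge\sigma/3,\qquad \E_i\tr H_i^2\le2\sigma .
\]
\item[(ii)] For every lift with $v(\psi)\le v$ and every $x\in\cM^m$, some unit vector of $\cE$ has squared distance at least $1/50$ from $\range\Psi(x)$.
\end{enumerate}
\end{lemma}

\section{Proof}

Differentiating $\psi\psi^\top=I_d$ twice gives an identity that we use throughout. For every symmetric $D\in\RR^{d\times d}$,
\begin{equation}\label{eq:curv}
\lag D\psi,\dd^2\psi[w,w]\rag=-\lag DV,V\rag,\qquad V=\dd\psi[w].
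\end{equation}

\subsection{The planted instance}

\begin{proof}[\bf Proof of Lemma~\ref{lem:plant}]
For $S=(S_{ig})$, let $\bar S_i=\E_gS_{ig}$. By the definition of $L$,
\begin{equation}\label{eq:energy}
|\Gamma|^{-1}\lag L,SS^\top\rag=\lag L_0,\bar S\bar S^\top\rag+\min_u\sum_i\E_g|S_{ig}-\bar S_i-gu|^2 .
\end{equation}
Near $\hat x$, write the coordinates of node $(i,g)$ uniquely as $y_i+w_{ig}$ with $\E_gw_{ig}=0$. Uniformly for $y$ near $x$, Taylor's formula gives
\begin{align*}
\bar S_i&=\psi(y_i)+\tfrac12\E_g\,\dd^2\psi(y_i)[w_{ig},w_{ig}]+O(|w|^3),\\
S_{ig}-\bar S_i&=\dd\psi(y_i)[w_{ig}]+O(|w|^2).
\end{align*}
Substituting into \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:expand}
|\Gamma|^{-1}f_L(y,w)=f_{L_0}(y)+Q_y(w)+O(|w|^3).
\end{equation}
For every $y$, there is no term linear in $w$. Hence the gradient vanishes at $(x,0)$, and the Hessian there is block diagonal, with blocks $\nabla^2f_{L_0}(x)$ and $2Q_x$. This proves the first claim.

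For the second claim, note that $Q_y$ is continuous in $y$. So near each $(x,0)$ with $x\in\cC$, the right side of \eqref{eq:expand} is at least $f_{L_0}(y)+c|w|^2$ for some $c>0$. It is therefore at least $f_{L_0}(x)$, with equality only if $w=0$ and $y\in\cC$. The union of these neighborhoods contains a compact neighborhood of $\{\hat x:x\in\cC\}$, so this set is a trap.
\end{proof}

\subsection{The dimension bound}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tangent}]
For $L_0=\lambda I$, the function $f_{L_0}$ is constant. The minimum in \eqref{eq:Q} is attained at $u=\E_i\E_g\,g^\top V_{ig}$. By Cauchy--Schwarz,
\[
|u|^2=\E_i\E_g\lag\Pi_{x_i}(gu),V_{ig}\rag\le\sqrt{\beta(x)}\,|u|\,\big(\E_i\E_g|V_{ig}|^2\big)^{1/2}.
\]
Together with \eqref{eq:curv}, this gives
\begin{equation}\label{eq:Qbeta}
m^{-1}Q_x(w)=(1-\lambda)\E_i\E_g|V_{ig}|^2-|u|^2\ge\big(1-\lambda-\beta(x)\big)\E_i\E_g|V_{ig}|^2 .
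\end{equation}
The first claim follows from Lemma~\ref{lem:plant}.

For the second claim, we perturb $L_0$ so that the sites can no longer move freely. Identify $\cM$ with its image. After decreasing $p$, we may assume that the rows of the elements of $\cM$ span $\RR^p$.

\smallskip\noindent{\bf Step 1: enlarging the sample.}
The group $\cG=\{W\in\mathrm{GL}(p):\cM W=\cM\}$ is closed in $\mathrm{GL}(p)$ and bounded. Hence it is compact, and $|\det W|=1$ on $\cG$. Let
\[
\mathfrak g=\{F\in\RR^{p\times p}:RF\in T_R\cM\text{ for all }R\in\cM\}.
\]
For $F\in\mathfrak g$, the flow $R\mapsto Re^{tF}$ preserves $\cM$. So $\mathfrak g$ is contained in the Lie algebra of $\cG$.

Finitely many points $R$ suffice to cut out the linear space $\mathfrak g$, and to make their rows span $\RR^p$. Append these points to many copies of $x$. We obtain a configuration $S^*\in\cM^m$, with a larger $m$, such that:
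\begin{itemize}
\item $\beta(S^*)<1-\lambda$;
\item $S^*$ has full column rank;
\item $S^*F$ is tangent to $\cM^m$ at $S^*$ only if $F\in\mathfrak g$.
\end{itemize}

\noindent{\bf Step 2: isolating the orbit.}
Let $P$ be the projection onto $\range S^*$, and let $\mathcal Z=\{S\in\cM^m:(I-P)S=0\}$. The orbit $\cO=S^*\cG$ is a compact submanifold contained in $\mathcal Z$. At $S^*$, the differential of $S\mapsto(I-P)S$ on $\cM^m$ has kernel $S^*\mathfrak g\subset T_{S^*}\cO$.

By the implicit function theorem, $\mathcal Z$ is contained near $S^*$ in a submanifold of dimension at most $\dim\cO$. That submanifold contains a neighborhood of $S^*$ in $\cO$, so $\mathcal Z$ and $\cO$ coincide near $S^*$. Both sets are $\cG$-invariant. Hence $\cO$ has a compact neighborhood $\cU$ with $\cU\cap\mathcal Z=\cO$.

\smallskip\noindent{\bf Step 3: selecting the orthogonal symmetries.}
Let $K$ be the pseudoinverse of $S^*$, and put $B=I-P+\eta K^\top K$ with $\eta>0$. Let $\cC_\eta$ be the set of minimizers over $\cU$ of
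\[
f_B(S)=|(I-P)S|^2+\eta|KS|^2 .
\]
Since $f_B(S^*)=\eta p$, every $S\in\cC_\eta$ satisfies $|(I-P)S|^2\le\eta p$ and $|KS|^2\le p$. As $\eta\to0$, every limit point of $\cC_\eta$ therefore equals $S^*W$ with $W\in\cG$ and $|W|^2\le p$. Since $|\det W|=1$, the arithmetic--geometric mean inequality forces $W\in\Od(p)$. For such $W$ we have $\beta(S^*W)=\beta(S^*)$.

The function $\beta$ is continuous, because $\psi$ is an embedding. So we can fix $\eta$ such that $\cC_\eta$ lies in the interior of $\cU$ and $\beta<1-\lambda$ on $\cC_\eta$.

Now take $L_0=\lambda I+cB$. For every $c>0$, the set $\cC_\eta$ is a trap of $f_{L_0}$. For small $c$ we have $\lambda I\preceq L_0\preceq I$. By \eqref{eq:Qbeta} and compactness, $Q_S$ is also positive definite for all $S\in\cC_\eta$ when $c$ is small. Lemma~\ref{lem:plant} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dim}]
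We use $\Gamma=\{\pm I_d\}$, so that $\beta(x)=\|\E_i\Pi_{x_i}\|$.

\smallskip\noindent{\bf Parts (a) and (b).}
Pick any $x_0\in\cM$ and an orthonormal basis $F_1,\dots,F_r$ of $\range\dd\psi(x_0)$, where $r\le q$. For $1\le a\le r$, let $x_a$ maximize $\lag F_a,\psi(\cdot)\rag$ over $\cM$. Then $\Pi_{x_a}F_a=0$, so $I-\Pi_{x_a}$ dominates the projection onto $F_a$. Choose $x_{r+1},\dots,x_q$ arbitrarily. Summing, we get
\[
\sum_{a=0}^q(I-\Pi_{x_a})\succeq(I-\Pi_{x_0})+\Pi_{x_0}=I .
\]
Thus $\beta(x_0,\dots,x_q)\le q/(q+1)$. Proposition~\ref{prop:tangent} with $\lambda=1/\kappa_0$ gives (b).

For (a), note that $Mz=-z$. The certificate of $A_q$ at $Z=z\otimes I_d$ is therefore
\[
\big((q+2)I-qM-zz^\top\big)\otimes I_d .
\]
It acts as $0$ on $\range Z$, as $2$ on vectors that are constant on pairs, and as $2q+2$ on the remaining subspace. So $\kappa=q+1$, and the certificate is $2q+2$ times the matrix planted with $L_0=I/(q+1)$. Proposition~\ref{prop:tangent} applies.

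\smallskip\noindent{\bf Part (c).}
A local diffeomorphism preserves second-order criticality. So the ``if'' direction follows from \eqref{eq:ew} and part (a).

Conversely, suppose $\alpha(\psi)=q+1$, and put $b=q/(q+1)$. By Proposition~\ref{prop:tangent}, every finite sample has $\beta\ge b$. Hence the closed convex hull of $\{\Pi_y:y\in\cM\}$ does not meet the open convex set $\{Y=Y^\top:Y\prec bI\}$. A separating functional is bounded above on the second set, so it is positive semidefinite. After normalization we obtain $\rho\succeq0$ with $\Tr\rho=1$ and
\begin{equation}\label{eq:rho}
\lag\rho,\Pi_y\rag\ge b\qquad\text{for all }y\in\cM .
\end{equation}

Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\rho$, padded with zeros, and let $e$ be a leading eigenvector. At a maximizer $y$ of $\lag e,\psi(\cdot)\rag$, the projection $\Pi_y$ annihilates $e$ and has rank at most $q$. Therefore
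\[
b\le\rho_2+\dots+\rho_{q+1}\le b\,(\rho_1+\dots+\rho_{q+1})\le b .
\]
Equality throughout forces $\rho=P_{\cE}/(q+1)$ for a subspace $\cE$ of dimension $q+1$.

Now \eqref{eq:rho} reads $\lag P_{\cE},\Pi_y\rag\ge q$. So at every $y$, the differential $\dd\psi(y)$ has rank $q$ and its range lies in $\cE$. In particular, the component of $\psi$ orthogonal to $\cE$ is constant on each connected component $\cM'$ of $\cM$.

It remains to show that this constant is zero. The two-node instance with objective $|S_1+S_2|^2$ is certified and has $\kappa=1<\alpha(\psi)$. A minimizer over $\cM'\times\cM'$ is second-order critical, so it solves the SDR. Thus $\psi(\cM')$ contains two antipodal points, and the constant vanishes. Hence $\psi$ is a local diffeomorphism into the unit sphere of $\cE$. Its image is open and closed, so it is the whole sphere.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:size}]
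For $d=1$ and $p>n/2$, every second-order critical point of the Burer--Monteiro problem solves the SDR, for every cost \cite[Corollary 5.11]{BVB20}. This gives a benign lift with $q=\lfloor n/2\rfloor$.

If $q<\lfloor n/2\rfloor$, then $2q+2\le n$. Start from the instance and the critical point of Theorem~\ref{thm:dim}(a). For each additional node $j$, add $|S_j-S_1|^2$ to the objective, and set $z_j=z_1$ and $x_j=x_1$. The enlarged instance is certified. Each added term is at its global minimum, so the point is still second-order critical. It does not solve the SDR, because its restriction to the original nodes does not.
\end{proof}

From now on, $\Gamma$ is the group of signed permutation matrices. It satisfies
\begin{equation}\label{eq:moments}
\E_g\,g_{ab}\,g_{a'b'}=d^{-1}\delta_{aa'}\delta_{bb'} .
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hom}]
For $S\in\cM$, define a symmetric matrix $J(S)\in\RR^{p\times p}$ by
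\[
c^\top J(S)c=d^{-1}\sum_{a=1}^d|\Pi_S(e_ac^\top)|^2,\qquad c\in\RR^p .
\]
By \eqref{eq:moments}, $\beta(x)=\|\E_iJ(x_i)\|$. For $W\in\cG$ we have $J(SW)=W^\top J(S)W$. So the Haar average $\bar J$ of $J$ over the orbit commutes with $\cG$. The same holds for the projection $P$ onto the leading eigenspace of $\bar J$. Let $k$ be the rank of $P$.

Let $r\le q$ be the dimension of $\{VP:V\in T_R\cM\}$. The number $d\Tr(PJ(R))$ is the trace of the product of the two projections $\Pi_R$ and $Y\mapsto YP$. This product has rank $r$, so
\[
\|\bar J\|=\frac{\Tr(PJ(R))}{k}\le\frac{r}{dk}.
\]

The matrix $SPS^\top$ is constant on $\cM$. Since $gR\in\cM$ for all $g\in\Od(d)$, it equals $aI_d$ for some $a\ge0$. If $a=0$, then $r=0$. If $a>0$, then $RP$ has rank $d$, and every tangent vector $V$ at $R$ satisfies
\[
(VP)(RP)^\top+(RP)(VP)^\top=0 .
\]
These are $d(d+1)/2$ independent conditions on $VP$, so $dk\ge r+d(d+1)/2$. In both cases,
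\[
\|\bar J\|\le\frac{q}{q+d(d+1)/2}.
\]
Approximate the Haar average by a finite sample and apply Proposition~\ref{prop:tangent}.
\end{proof}

\subsection{Stability of ground states}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ground}]
Let $w_1,\dots,w_m\in\RR^q$ be arbitrary, and put $V_i=\dd\psi(x_i)[w_i]$. The second-order condition for $f_{B_0}$ at $x$ is
\[
\sum_iG_i[w_i]+\lag B_0V,V\rag\ge0 .
\]
For every $W\in\RR^{N\times p}$ we have $\lag B_0V,V\rag\le|V-\Theta W|^2$. Hence
\begin{equation}\label{eq:soc}
\sum_i\big\{G_i[w_i]+|V_i-\Theta_iW|^2\big\}\ge0 .
\end{equation}

For $u\in\RR^{d\times p}$, define
\[
R_i(u):=\inf_{w\in\RR^q}\big\{G_i[w]+|\dd\psi(x_i)[w]-u|^2\big\}.
\]
This infimum is finite: take $W=\Theta_i^\top u$ and $w_j=0$ for $j\ne i$ in \eqref{eq:soc}. A finite partial infimum of a quadratic form is again a quadratic form, namely a Schur complement. Minimizing \eqref{eq:soc} over each $w_i$ separately gives
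\[
\sum_iR_i(\Theta_iW)\ge0\qquad\text{for all }W .
\]

Take $W=d^{-1/2}\Phi u$, where $\Phi\in\RR^{N\times d}$ has independent standard Gaussian entries. Since $\Theta_i\Theta_i^\top=I_d$, the matrix $\Theta_i\Phi$ is standard Gaussian. So $d^{-1/2}\Theta_i\Phi$ has the second moments \eqref{eq:moments}. As $R_i$ is quadratic,
\[
\sum_i\E_gR_i(gu)=\E_\Phi\sum_iR_i(\Theta_iW)\ge0 .
\]
The lemma follows, because $G_i[w_{ig}]+|V_{ig}-gu|^2\ge R_i(gu)$.
\end{proof}

\subsection{Construction of the Gaussian frame}

\begin{proof}[\bf Proof of Lemma~\ref{lem:frame}]
\noindent{\bf Step 1: a Wishart computation.}
For $\xi\in\RR^{d\times k}$, put
\[
Y(\xi)=\xi\xi^\top/k,\qquad h(\xi)=(I-Y(\xi))(I+Y(\xi))^{-1},
\]
so that $\|h(\xi)\|\le1$. Let $\Phi\in\RR^{d\times k}$ be standard Gaussian. Write $Y=Y(\Phi)$ and $h=h(\Phi)$, and define
\[
\sigma:=\E\tr\big[(I-Y)^2(I+Y)^{-1}\big],\qquad t:=\frac{d+1}{k}\le1 .
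\]
The matrix $Y-I$ is the average of $k$ independent centered matrices $\phi\phi^\top-I$, with $\phi$ standard Gaussian in $\RR^d$. Since $\E(\phi\phi^\top)^2=(d+2)I$ and $\E(\phi\phi^\top)^3=(d+2)(d+4)I$, we get
\[
\E\tr(Y-I)^2=t,\qquad \E\tr(Y-I)^3=\frac{d^2+3d+4}{k^2}\le2t^2 .
\]
In particular $\sigma\le t\le1$. By Cauchy--Schwarz,
\[
t^2\le\sigma\,\E\tr\big[(Y-I)^2(Y+I)\big]\le\sigma(2t+2t^2),
\]
so $\sigma\ge t/4$.

Next, $\E\tr[(I+Y)h]=\E\tr(I-Y)=0$, while $\E\tr[(I-Y)h]=\E\tr[(I+Y)h^2]=\sigma$. It follows that
\[
\E\tr h=\frac\sigma2,\qquad\E\tr(Yh)=-\frac\sigma2,\qquad\E\tr h^2\le\sigma,\qquad\E\tr(Yh^2)\le\sigma .
\]
By invariance under right multiplication by $\Od(k)$, we also have $\E\,\Phi^\top h^j\Phi=d\,\E\tr(Yh^j)\,I_k$ for $j=1,2$.

Convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of continuous functions of at most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{V09}. So there is $\varepsilon\in(0,1/20]$ such that every random matrix $\xi$ with $W_2(\xi,\Phi)\le\varepsilon$ satisfies
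\begin{equation}\label{eq:near}
\begin{aligned}
\E\tr h(\xi)&\ge\sigma/3, &\qquad \E\,\xi^\top h(\xi)\xi&\preceq-(d\sigma/3)I_k,\\
\E\tr h(\xi)^2&\le2\sigma, & \E\,\xi^\top h(\xi)^2\xi&\preceq2d\sigma I_k .
\end{aligned}
\end{equation}

\noindent{\bf Step 2: choosing $\Theta$.}
Let $\theta$ be Haar distributed on $\St(N,d)$, and let $U\in\RR^{N\times k}$ have orthonormal columns. The law of $\sqrt N\,\theta U$ does not depend on $U$, and it has the same second moments as $\Phi$. Write $\theta=(\Omega\Omega^\top)^{-1/2}\Omega$ with $\Omega\in\RR^{d\times N}$ standard Gaussian. The law of large numbers shows that $\sqrt N\,\theta U$ converges weakly to $\Phi$ as $N\to\infty$. Fix $N\ge k$ such that $W_2(\sqrt N\,\theta U,\Phi)\le\varepsilon/2$.

Choose a finite list in $\St(N,d)$ whose empirical law is within $W_2$-distance $\varepsilon/(2\sqrt N)$ of the Haar law. Replace each element by all its right multiples by $N\times N$ signed permutation matrices. This does not increase the distance, since $W_2^2$ is convex and the Haar law is invariant. Call the resulting list $\Theta_1,\dots,\Theta_m$. By symmetry, $\E_i\Theta_i^\top\Theta_i=(d/N)I_N$, and so $\dim\cT=N$.

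Every $k$-dimensional subspace $\cE\subset\cT$ is the range of $\Xi=\sqrt N\,\Theta U$ for some $U$ with orthonormal columns. The blocks $\xi_i$ of $\Xi$ satisfy $\E_i\xi_i^\top\xi_i=dI_k$, and their empirical law is within distance $\varepsilon$ of $\Phi$.

\smallskip\noindent{\bf Step 3: property (i).}
Put $H_i=h(\xi_i)$. The two trace bounds follow from \eqref{eq:near}. For $a=\Xi c\in\cE$ we have $|a|^2=md|c|^2$, so \eqref{eq:near} also gives
\[
\lag Ha,a\rag\le-\frac\sigma3|a|^2,\qquad|Ha|^2\le2\sigma|a|^2 .
\]
Therefore, for every $b\perp\cE$,
\[
\lag H(a+b),a+b\rag\le-\frac\sigma3|a|^2+2\sqrt{2\sigma}\,|a||b|+|b|^2\le7|b|^2 .
\]

\noindent{\bf Step 4: property (ii).}
Suppose that (ii) fails, and put $r=dk\ge100v$. Projecting the columns of $\Xi$ onto $\range\Psi(x)$ gives a matrix $T\in\RR^{p\times k}$ with
\[
\E_i|\xi_i-\psi(x_i)T|^2\le r/50 .
\]
Couple a uniform index $i$ with $\Phi$ so that $\E|\xi_i-\Phi|^2\le\varepsilon^2$, and put $F=\psi(x_i)T$. Then
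\[
\big(\E|\Phi-F|^2\big)^{1/2}\le\sqrt{r/50}+\varepsilon\le\sqrt r/5 .
\]
Let $\Sigma\in\{\pm1\}^{d\times k}$ equal $+1$ exactly at the positive entries of $F$. Entry by entry,
\[
\Phi_{ab}\Sigma_{ab}\ge|\Phi_{ab}|-2|\Phi_{ab}-F_{ab}| .
\]
Summing and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:lower}
\E\lag\Phi,\Sigma\rag\ge\big(\sqrt{2/\pi}-2/5\big)r>0.39\,r .
\end{equation}

On the other hand, the entries of $F$ are $r$ fixed linear functionals evaluated at $\psi(x_i)$. By the Sauer--Shelah lemma \cite{Sa72,Sh72}, $\Sigma$ takes at most $(er/v)^v$ values. The expected maximum of $K$ centered Gaussian variables of variance $r$ is at most $\sqrt{2r\log K}$. Since $r\ge100v$, this gives
\[
\E\lag\Phi,\Sigma\rag\le r\sqrt{\frac{2v}{r}\log\frac{er}{v}}\le r\sqrt{\frac{\log(100e)}{50}}<0.34\,r ,
\]
which contradicts \eqref{eq:lower}.
\end{proof}

\subsection{The capacity bound}\label{ss:vc}

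\begin{proof}[\bf Proof of Theorem~\ref{thm:vc}]
Apply Lemma~\ref{lem:frame} with $v=\max\{1,v(\psi)\}$. Let $x^*$ be a global minimizer of $f_{B_0}$ on $\cM^m$. Put
\[
\cS=\range\Psi(x^*),\qquad B=B_0+(I-P_{\cS}),
\]
so that $0\preceq B\preceq2I$. We have $f_B\ge f_{B_0}$, with equality at $x^*$. Let $\cC$ be the set of global minimizers of $f_B$. Then
\begin{equation}\label{eq:C}
\text{every }x\in\cC\text{ minimizes }f_{B_0}\text{ and satisfies }B\Psi(x)=B_0\Psi(x).
\end{equation}

\noindent{\bf Step 1: $B$ is bounded below outside a $k$-dimensional subspace of $\cT$.}
Consider the compression of $I-P_{\cS}$ to $\cT$. Let $\cE_1\subset\cT$ be the span of its eigenvectors with eigenvalue below $1/50$. By Lemma~\ref{lem:frame}(ii), $\dim\cE_1<k$.

Decompose $y\in\RR^{md}$ as $y_1+y_2+y_3$, with $y_1\in\cE_1$, $y_2\in\cT\cap\cE_1^\perp$ and $y_3\perp\cT$. Then $\lag By,y\rag=|y_3|^2+|(I-P_{\cS})y|^2$, and
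\[
\frac{|y_2|^2}{50}\le|(I-P_{\cS})(y_1+y_2)|^2\le2|(I-P_{\cS})y|^2+2|y_3|^2=2\lag By,y\rag .
\]
Hence $I-P_{\cE_1}\preceq101B$. Choose a $k$-dimensional subspace $\cE$ with $\cE_1\subset\cE\subset\cT$, and take $H$ from Lemma~\ref{lem:frame}(i). Then
\begin{equation}\label{eq:HB}
H\preceq7(I-P_{\cE})\preceq707B .
\end{equation}

\noindent{\bf Step 2: the instance.}
Set
\[
\gamma=\frac1{3000},\qquad\lambda=\frac{\gamma\sigma}{6},\qquad D=\gamma H-\lambda I,\qquad L_0=\frac14B-D .
\]
By \eqref{eq:HB}, $L_0\succeq\lambda I$. Since $\|D\|\le1/4$, we also have $L_0\preceq I$. As $D$ is block diagonal, $f_{L_0}-\frac14f_B$ is constant. So $\cC$ is the set of global minimizers of $f_{L_0}$, and in particular it is a trap of $f_{L_0}$.

Using $\sigma\ge(d+1)/(4k)$ and $k\le d+1+100v/d$, we find that the planted instance has
\[
\kappa\le\frac1\lambda\le\frac{72000\,k}{d+1}\le72000\Big(1+\frac{100v}{d(d+1)}\Big)\le10^7\Big(1+\frac{v(\psi)}{d^2}\Big).
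\]
It has $m|\Gamma|$ nodes, a number that depends only on $d$ and $v$.

\smallskip\noindent{\bf Step 3: stability.}
Fix $x\in\cC$ and $w$. Let $u$ attain the minimum in \eqref{eq:Q}, and put $F_{ig}=V_{ig}-gu$. By \eqref{eq:C} and \eqref{eq:curv},
\[
Q_x(w)=\sum_i\E_g\Big\{\tfrac14G_i[w_{ig}]+\lag D_iV_{ig},V_{ig}\rag+|F_{ig}|^2\Big\}.
\]
Subtracting one quarter of the inequality in Lemma~\ref{lem:ground} gives
\[
Q_x(w)\ge\sum_i\E_g\Big\{\lag D_iV_{ig},V_{ig}\rag+\tfrac34|F_{ig}|^2\Big\}.
\]
Now expand $V_{ig}=gu+F_{ig}$. Using $\|D_i\|\le1/4$ and $2|\lag D_igu,F_{ig}\rag|\le4|D_igu|^2+\frac14|F_{ig}|^2$, we get
\[
\lag D_iV_{ig},V_{ig}\rag\ge\lag(D_i-4D_i^2)gu,gu\rag-\tfrac12|F_{ig}|^2 .
\]
Averaging over $g$ with \eqref{eq:moments} yields
\begin{equation}\label{eq:final}
m^{-1}Q_x(w)\ge|u|^2\,\E_i\tr(D_i-4D_i^2)+\tfrac14\E_i\E_g|V_{ig}-gu|^2 .
\end{equation}
By Lemma~\ref{lem:frame}(i) and $\sigma\le1$,
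\[
\E_i\tr D_i\ge\frac{\gamma\sigma}{6},\qquad\E_i\tr D_i^2\le4\gamma^2\sigma+2\lambda^2\le5\gamma^2\sigma .
\]
So the coefficient of $|u|^2$ in \eqref{eq:final} is at least $\gamma\sigma(1/6-20\gamma)>0$. Thus $Q_x\ge0$, and Lemma~\ref{lem:plant} shows that $\hat x$ is a blind second-order critical point.

Finally, if $Q_x(w)=0$, then \eqref{eq:final} forces $u=0$ and $V_{ig}=0$ for all $i$ and $g$. When $\psi$ is an embedding, this implies $w=0$. In that case $Q_x$ is positive definite for all $x\in\cC$, and Lemma~\ref{lem:plant} gives a blind trap.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cost}]
Theorem~\ref{thm:vc} and $\kappa_0\ge2C$ give $v(\psi)\ge d^2\kappa_0/(2C)$. It remains to bound $v(\psi)$ from above.

Suppose $\sum_ac_aU_a=0$ with some $c_a>0$. Then the set $\{a:c_a>0\}$ cannot be realized by any $x$, since that would give $\sum_ac_a\lag U_a,\psi(x)\rag>0$. So the matrices in the definition of $v(\psi)$ are linearly independent, and $v(\psi)\le pd$.

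For polynomial lifts we use Warren's theorem \cite{W68}, in the form given in \cite{GJ95}: if $r\ge s$, then $r$ polynomials of degree at most $\ell$ in $s$ variables have at most $(8e\ell r/s)^s$ sign patterns in $\{-1,0,1\}^r$. Hence either $v(\psi)<s$ or $2^{v(\psi)/s}\le8e\ell\,v(\psi)/s$. In both cases $v(\psi)\le2s\log_2(8e\ell)$.

The statement about Burer--Monteiro follows from \eqref{eq:ling} for $d\ge2$ and from \eqref{eq:ew} for $d=1$.
\end{proof}

\begin{proof}[\bf Proof of the claim in Application 3]
The expansion \eqref{eq:expand} remains valid when $\omega$ is included among the coordinates $y$. Here $Q$ is computed for the map $\psi(\cdot,\omega)$. So the first claim of Lemma~\ref{lem:plant} holds at every joint minimizer $(x,\omega)$ of $f_{L_0}$.

In Theorem~\ref{thm:dim}(a), $f_{L_0}$ is constant, so we may fix any $\omega$. In Theorem~\ref{thm:vc}, take a joint minimizer $(x^*,\omega^*)$ of $f_{B_0}$ and apply the proof to $\psi(\cdot,\omega^*)$. We have $f_B\ge f_{B_0}$ everywhere, with equality at $(x^*,\omega^*)$. This point therefore minimizes $f_{L_0}$ jointly, as required.
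\end{proof}

\end{document}
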